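\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1.2in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}_{\rho}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\1}{\bm{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Sharper PAC-Bayes Excess Risk Bounds\\ Through a Maximal Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds of kl type charge a complexity $\KL+\log(\xi/\delta)$ on $m$ examples. The excess risk bound of Biggs and Guedj has $\xi=2m$, while Maurer's bound and the coin-betting bound have $\xi$ of order $\sqrt m$. We prove that $\xi=3\log m+18$ suffices for the excess risk over any fixed reference, and hence for the PAC-Bayes-kl bound itself. A variant has no dependence on $m$. When the reference is learned online we find the optimal order of $\xi$, and it is exponentially larger. The main new tool is a weak-type maximal inequality for the operator that resamples a random part of the dataset.
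\end{abstract}

\section{INTRODUCTION AND OVERVIEW}

A PAC-Bayes bound certifies a randomised predictor using the data it was trained on. The predictor draws its weights from a posterior $\rho$, and the certificate depends on the divergence $\KL:=\KL(\rho,\pi)$ from a data-free prior $\pi$. In the tightest commonly used bounds, at confidence $1-\delta$, this dependence is through
\[
  \frac{\KL+\log(\xi/\delta)}{m}.
\]
The factor $\xi$ is the price of tuning the bound after seeing the data. The bounds of \citet{catoni} have $\xi=1$ but contain a temperature that must be fixed in advance, and the kl bound is what results from optimising that temperature.

This paper asks \emph{how small $\xi$ can be}. We work with excess losses, which include ordinary bounded losses as a special case.

\subsection{NOTATION}

The sample $Z_{1:m}$ is i.i.d.\ from a distribution $\mathcal D$ on $\mathcal Z$, and all functions are jointly measurable. Following \citet{bg}, take a loss $\ell(w,z)\in[0,1]$ and a de-biasing function $\ell^\star(z_{1:i})\in[0,1]$, which estimates the difficulty of example $i$ and may use the earlier examples. The excess loss and excess risk are
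\[
  X_i(w):=\ell(w,Z_i)-\ell^\star(Z_{1:i}),\qquad
  \err(w):=\frac1m\sum_{i=1}^m\E[X_i(w)\mid Z_{1:i-1}].
\]
We call the reference \emph{fixed} if $\ell^\star(z_{1:i})=\ell^\star(z_i)$ for a single function on $\mathcal Z$, such as the loss of a held-out predictor. The general case is called \emph{online}. For $\ell^\star=0$ the excess risk is the risk $\risk$, with empirical version $\widehat\risk$.

It is convenient to use $Y_i(w):=1-X_i(w)$ and $y(w):=1-\err(w)$, which lie in $[0,2]$. An argument $\rho$ in place of $w$ means an average over $W\sim\rho$. The symbol $\Eh$ averages over both $W\sim\rho$ and a uniform index $i$. We assume $\KL<\infty$, since the bounds are otherwise trivial.

\paragraph{Contributions.}
For a fixed reference we reduce $\xi$ to $3\log m+18$, and alternatively to a quantity that is free of $m$ and nearly logarithmic in $\KL+\log(1/\delta)$. For online references we prove upper and lower bounds on $\xi$ that match up to constants.

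\subsection{EXCESS LOSSES AND DE-BIASING}

Subtracting a correlated reference loss lowers the variance that multiplies $\KL$ \citep{mgg}. Let $\widehat{\bm u}:=\Eh[\,X_+,\,X_-,\,1-|X|\,]$, a point of the simplex $\Delta_3$. Building on \citet{adams}, Theorem~1 of \citet{bg} gives the bound
\begin{equation}\label{eq:bg}
  \err(\rho)\le\phi\Big(\widehat{\bm u},\frac{\KL+\log(2m/\delta)}{m}\Big),\qquad
  \phi(\bm u,b):=\sup\{r_1-r_2:\bm r\in\Delta_3,\ \kl(\bm u\|\bm r)\le b\}.
\end{equation}
This is the result we improve. For fixed references, the split-kl bound of \citet{ws} treats the two signs separately and has $\xi=4\sqrt m$. Recursive PAC-Bayes \citep{rpb} applies a bound of that kind at each of several stages.

\subsection{KL-BASED BOUNDS}

For ordinary losses, \citet{maurer} proved the kl bound with $\xi=2\sqrt m$. He also showed that the exponential moment in his proof can be as large as $\sqrt m$, so a better estimate of it cannot change the order. Whether $\xi$ can be removed has been open since \citet[Problem 6.1.2]{langford}. \citet{foong} show that $\xi=1$ is a limit for the standard proof technique, whichever convex comparator it uses.

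The coin-betting bound of \citet{jang} adapts to the whole empirical distribution of the loss and is uniform in time. It has $\xi_{\mathrm{CB}}=\sqrt\pi\,\Gamma(m+1)/\Gamma(m+\frac12)\approx\sqrt{\pi m}$. Union bounds over the temperature can trade $m$ for the complexity \citep{rts,hg}; the latter paper obtains $\xi=\frac{\pi^2}{3}(1+\min\{m\widehat\risk,\KL\})^2$. \citet{zcp} change the divergence instead, a direction we do not pursue.

To our knowledge, every earlier value of $\xi$ for the exact kl bound grows polynomially in $m$ once $\KL$ and $m\widehat\risk$ do.

\section{WARM UP}

Take the misclassification loss and $\ell^\star=0$. Our main theorem then says that, with probability at least $1-\delta$, every $\rho$ satisfies
\begin{equation}\label{eq:kl}
  \risk(\rho)\le\kl^{-1}\Big(\widehat\risk(\rho)\,\Big\|\,\frac{\KL+\log\frac{3\log m+18}{\delta}}{m}\Big),
\end{equation}
where $\kl^{-1}(q\|b):=\sup\{r:\kl(q\|r)\le b\}$. Applying this also to $1-\ell$ bounds $\kl(\widehat\risk\|\risk)$ with $\xi=6\log m+36$. Thus Maurer's additive term $\frac12\log m$ becomes $\log\log m+O(1)$.

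To see the idea, suppose all hypotheses have the same accuracy $y$. Catoni's bound follows from Markov's inequality for
\[
  \E_{W\sim\pi}\prod_{i=1}^m\Big(1-\lambda+\lambda\frac{Y_i(W)}{y}\Big),
\]
where $\lambda\in[0,1]$ encodes the temperature. A union bound over a grid of $N$ values of $\lambda$ costs a factor $N$, and the grid needs polynomially many points.

These $N$ statistics are closely related. Let $T_\lambda f(z_{1:m})$ be the expectation of $f$ when each $z_i$ is independently kept with probability $\lambda$ and otherwise redrawn from $\mathcal D$. The statistic at $\lambda$ is exactly $T_\lambda$ applied to the statistic at $1$. We will show that maximising over such a family costs only $O(\log N)$. The same inequality handles many groups of hypotheses at once, which removes the assumption of equal accuracies.

\section{MAIN RESULTS}

Our bounds are stated through the function
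\[
  \Psi(\rho,b):=\inf_{c>0}\Big\{1+c-\exp\big(\Eh\log(c+Y)-b\big)\Big\},
\]
which is never larger than $\phi(\widehat{\bm u},b)$ (Proposition~\ref{prop:phi}). They take the form
\begin{equation}\label{eq:main}
  \err(\rho)\le\Psi\Big(\rho,\frac{\KL+\log(\xi/\delta)}{m}\Big).
\end{equation}
Throughout, $\mathcal D$, $\pi$ and $\delta\in(0,1)$ are arbitrary. Each part of a theorem is a separate probability statement.

\begin{theorem}\label{th:fixed}
Let the reference be fixed. With probability at least $1-\delta$, inequality \eqref{eq:main} holds for all $\rho$ with
\begin{itemize}
\item[(a)] $\xi=\xi_m:=3\log m+18$;
\item[(b)] $\xi=C\,(\log B)(\log\log B)^2$, where $B:=\KL+\log(1/\delta)+16$ and $C$ is a universal constant.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:online}
Let the reference be online, $m\ge2$ and $\theta\in(0,\frac12]$. With probability at least $1-\delta$, inequality \eqref{eq:main} holds for all $\rho$, with $\min\{\err(\rho),1-\theta\}$ on the left, and with
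\begin{itemize}
\item[(a)] $\xi=2\sqrt m\,(2/\theta)^{1/4}$;
\item[(b)] $\xi=\zeta\sqrt{2(\KL+\log(\zeta/\delta))}$, where $\zeta:=\log(24m^2/\theta)$.
\end{itemize}
\end{theorem}

The cap matters only when the computed bound is at least $1-\theta$. In (a), the choice $\theta=\frac12$ gives $\xi=\sqrt{8m}$, while the value $2m$ in \eqref{eq:bg} corresponds to $\theta=2/m^2$.

We will use an equivalent form of \eqref{eq:main}. For $y\in[0,2]$ define
\[
  \Lambda_\rho(c,y):=m\big(\Eh\log(c+Y)-\log(c+y)\big),\qquad K_\rho(y):=\sup_{c>0}\Lambda_\rho(c,y).
\]
Rearranging the definition of $\Psi$ gives
\begin{equation}\label{eq:equiv}
  1-y\le\Psi(\rho,b)\iff K_\rho(y)\le mb.
\end{equation}

\subsection{REDUCTION TO KL BOUNDS}

The following is an instance of the duality of \citet{ht}.

\begin{proposition}\label{prop:phi}
For $b>0$ we have $\Psi(\rho,b)\le\phi(\widehat{\bm u},b)$, with equality if all $X_i(w)\in\{-1,0,1\}$.
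\end{proposition}

\begin{proof}
Write $\bm u=\widehat{\bm u}$ and $\bm v=(0,2,1)$, so that $r_1-r_2=1-\bm r\cdot\bm v$ on $\Delta_3$. By concavity, $\Eh\log(c+Y)\ge\sum_ju_j\log(c+v_j)$, with equality in the ternary case. It therefore suffices to prove $\Psi=\phi$ in that case.

If $\kl(\bm u\|\bm r)\le b$, Jensen's inequality gives $\sum_ju_j\log(c+v_j)-b\le\log(c+\bm r\cdot\bm v)$. Hence $\phi\le\Psi$.

For the converse we may assume $\Psi>1-\bm u\cdot\bm v$, since $\bm r=\bm u$ is feasible. Take $y$ with $1-\Psi<y<\bm u\cdot\bm v$; it is positive because $\Psi\le1$. Put $d_j=1-\lambda+\lambda v_j/y$, and let $\lambda$ maximise $H(\lambda)=\sum_ju_j\log d_j$ on $[0,1]$. Then $H(\lambda)\le b$, by \eqref{eq:equiv} and the substitution $\lambda=y/(c+y)$. Since $H'(0)>0$, we have $\lambda>0$.

Set $r_j=u_j/d_j$, or $0$ if $u_j=0$. Then $1-\sum_jr_j=\lambda H'(\lambda)\ge0$, with equality unless $\lambda=1$. In either case $\sum_jr_jd_j=1$ gives $\bm r\cdot\bm v=y$. Add any missing mass to $r_1$. The resulting point has $\kl(\bm u\|\bm r)\le H(\lambda)\le b$ and $r_1-r_2=1-y$. Let $y\downarrow1-\Psi$.
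\end{proof}

For $\ell^\star=0$, the inequality $\kl(\bm u\|\bm r)\ge\kl(u_1\|r_1)$ gives $\phi\le\kl^{-1}(\widehat\risk\|b)$. So Theorem~\ref{th:fixed}(a) implies \eqref{eq:kl}.

\subsection{COMPARISON WITH COIN-BETTING}

The function $\Psi$ uses one value of $c$ for the whole posterior, whereas \citet{jang} optimise separately for each hypothesis. Our method also gives a bound of that kind, proved in Appendix~\ref{app:cb}.

\begin{proposition}\label{prop:cb}
Let the reference be fixed. With probability at least $1-\delta$, for all $\rho$, all $\eta>0$ and all measurable functions $s(w)\in(0,1]$,
\[
  \eta\,(1-\err(\rho))\ge\Eh\big[1-s(W)+\log(s(W)+\eta Y)\big]
  -\frac{\KL+\log(2\xi_m/\delta)-\frac12\E_\rho\log s(W)}{m}.
\]
\end{proposition}

In our notation, the coin-betting bound is the largest value of $1-\E_\rho\tilde y(W)$ over functions $\tilde y$ satisfying
\[
  \E_\rho\max_\eta\sum_i\log\big(1+\eta(Y_i(W)-\tilde y(W))\big)\le\KL+\log(\xi_{\mathrm{CB}}/\delta),
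\]
where $\eta$ ranges over $[-1/(2-\tilde y),1/\tilde y]$. Consider an interior solution: the constraint is tight, all hypotheses share an optimal bet $\eta>0$ (the first-order condition), and $s:=1-\eta\tilde y>0$. Substituting this $\eta$ and $s$ into Proposition~\ref{prop:cb} gives the coin-betting bound minus
\[
  \frac{1}{m\eta}\Big(\log\frac{\xi_{\mathrm{CB}}}{2\xi_m}+\frac12\E_\rho\log s\Big).
\]
This is a strict improvement whenever the geometric mean of $s$ exceeds $(2\xi_m/\xi_{\mathrm{CB}})^2=O(\log^2m/m)$. Unlike theirs, our bound is one-sided and for a fixed $m$.

\subsection{ONLINE DE-BIASING}

The risk $\risk(\rho)$ is the sum of $\err(\rho)$ and the average conditional mean of $\ell^\star$. Theorem~\ref{th:online} also bounds the second term: use one hypothesis, the constant loss $1$ and the de-biasing function $1-\ell^\star$. A union bound then gives a generalisation bound.

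The gap between Theorems~\ref{th:fixed} and~\ref{th:online} is unavoidable, as we prove in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
There is a universal $c_0>0$ with the following property. For all integers $N\ge1$ and all $1\le t\le m/256$, there is an online problem with a uniform prior on $N$ hypotheses in which
\[
  \Pr\big(\err(\rho)=0>\Psi(\rho,t/m)\text{ for some point mass }\rho\big)\ge c_0\min\big\{1,\,Ne^{-t}\sqrt t\,\log(m/t)\big\}.
\]
For $N=1$ the excess losses can be taken in $\{-1,0,1\}$, so the same holds for $\phi$.
\end{theorem}

Put $t=\KL+\log(\xi/\delta)$ with $\KL=\log N$. For $\delta<c_0$ and $t$ in the range above, the validity of \eqref{eq:main}, even with the cap, forces
\[
  \xi\ge c_0\sqrt t\,\log(m/t).
\]
Theorem~\ref{th:online}(b) has $\xi\le\zeta\sqrt{2t}$. For fixed $\theta$ it is therefore optimal up to a constant factor whenever $t\le m^{0.9}$. Choosing $N$ so that $t$ is of order $m$ shows that part (a) is optimal, again up to a constant, among factors depending on $m$ alone.

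\section{PROOFS AND COROLLARIES}

We begin with the maximal inequality. From the definition, $T_\lambda$ preserves order and constants, $T_1$ is the identity, and $T_\lambda T_\kappa=T_{\lambda\kappa}$. If $U_1,\dots,U_m$ are independent uniform variables on $[0,1]$, then
\begin{equation}\label{eq:mix}
  T_\lambda f=\E_U\,\E\big[f\mid Z_i:U_i\le\lambda\big].
\end{equation}
In particular $\E[g\,T_\lambda f]=\E[f\,T_\lambda g]$ for non-negative $f$ and $g$.

\begin{theorem}[Maximal inequality for resampling]\label{th:max}
Let $\mathcal N\subset(0,1]$ have $N$ elements, and let $g,f_1,\dots,f_n\ge0$ be integrable functions of the sample. Put $s=1+\log(20nN)$. For every $\alpha>0$,
\[
  \alpha\,\Pr\Big(g+\sum_{j=1}^n\max_{\lambda\in\mathcal N}T_\lambda f_j>\alpha\Big)\le\frac{20}{19}\Big(\E g+s\sum_{j=1}^n\E f_j\Big).
\]
\end{theorem}

The closest result we know, which suggested the logarithmic order, is the $O(\log d)$ weak-type bound of \citet{ss} for the heat semigroup on $\mathbb R^d$. Their proof uses partial balayage and Mellin transforms. Ours combines three other classical ideas: viewing a semigroup through conditional expectations \citep{rota}, the energy inequality for increasing processes \citep{garsia}, and the maximum principle for potentials. For a single product of independent e-values, \citet{msw} show that the bet can be optimised at no cost. PAC-Bayes requires mixtures of such products.

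\begin{proof}
\emph{Step 1: a tail bound.}
Let $E_1,\dots,E_r$ be disjoint events with union $E$, let $0<\kappa_1\le\dots\le\kappa_r\le1$, and put $v=\sum_lT_{\kappa_l}\1_{E_l}$. We claim that
\begin{equation}\label{eq:tail}
  \Pr(v>s)\le e^{1-s}\,\Pr(E).
\end{equation}
Fix $U$. The $\sigma$-fields $\mathcal F_l=\sigma(Z_i:U_i\le\kappa_l)$ increase with $l$. Put $V_k=\sum_{l\le k}\Pr(E_l\mid\mathcal F_l)$ and $V=V_r$. For $x\ge0$, let $\tau$ be the first $k$ with $V_k>x$. Since $\{\tau=k\}\in\mathcal F_k$ and the $E_l$ are disjoint,
\[
  H(x):=\E(V-x)_+\le\sum_k\E\Big[\1_{\tau=k}\sum_{l\ge k}\Pr(E_l\mid\mathcal F_l)\Big]
  =\sum_k\E\Big[\1_{\tau=k}\sum_{l\ge k}\1_{E_l}\Big]\le\Pr(V>x).
\]
Now $H$ is Lipschitz, $H'(x)=-\Pr(V>x)$ almost everywhere, and $H(0)=\Pr(E)$. Hence $H(x)\le e^{-x}\Pr(E)$. By \eqref{eq:mix} we have $v=\E_UV$, so Jensen's inequality gives $\E(v-x)_+\le e^{-x}\Pr(E)$. Markov's inequality with $x=s-1$ proves \eqref{eq:tail}.

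\emph{Step 2: trimming the event.}
Let $A$ be the event in the theorem, and list $\mathcal N$ as $\lambda_1>\dots>\lambda_N$. For each $j$, partition $A$ into $A_{j1},\dots,A_{jN}$ according to the first $k$ that maximises $T_{\lambda_k}f_j$. Define
\[
  v_{jk}=\sum_{l\ge k}T_{\lambda_l/\lambda_k}\1_{A_{jl}},\qquad
  A'=A\cap\{v_{jk}\le s\text{ for all }j,k\}.
\]
By \eqref{eq:tail}, $\Pr(A')\ge(1-nNe^{1-s})\Pr(A)=\frac{19}{20}\Pr(A)$.

\emph{Step 3: the maximum principle.}
Fix $j$, and let $a_k$ be the indicator of $A_{jk}\cap A'$. Put $u_k=\sum_{l\ge k}T_{\lambda_l/\lambda_k}a_l$. Then $u_k\le v_{jk}$, and for $k<N$,
\[
  u_k=a_k+T_{\lambda_{k+1}/\lambda_k}u_{k+1}.
\]
We show by downward induction that $u_k\le s$ at every point. First, $u_N=a_N\le s$. Now let $k<N$. A point with $a_k=1$ lies in $A'$, so there $u_k\le v_{jk}\le s$. At a point with $a_k=0$, the value $u_k$ is an average of values of $u_{k+1}$, and is again at most $s$. It follows that
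\[
  \E\big[\1_{A'}\max_kT_{\lambda_k}f_j\big]=\sum_k\E[a_k\,T_{\lambda_k}f_j]=\E[f_j\,T_{\lambda_1}u_1]\le s\,\E f_j.
\]
Summing over $j$ gives $\alpha\Pr(A')\le\E g+s\sum_j\E f_j$, and Step 2 finishes the proof.
\end{proof}

Next we pass from a grid to all temperatures. For a fixed reference, $y(w)$ is deterministic. Define
\[
  G_w(\lambda):=\prod_{i=1}^m\Big(1-\lambda+\lambda\frac{Y_i(w)}{y(w)}\Big),\qquad\lambda\in[0,1].
\]
Set $G_w\equiv1$ if $y(w)=0$. By Fubini's theorem, almost surely $Y_i(w)=0$ for $\pi$-almost all such $w$, so this convention is consistent with the identities below. Independence gives $\E G_w(\lambda)=1$ and $T_\lambda G_w(\kappa)=G_w(\lambda\kappa)$.

\begin{theorem}\label{th:uniform}
Let the reference be fixed. With probability at least $1-\delta$, for all $c>0$ and for both $\sigma(x)=x/(1+x)$ and $\sigma(x)=\min\{x,1\}$,
\[
  \E_{W\sim\pi}\,G_W\big(\sigma(y(W)/c)\big)\le\xi_m/\delta.
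\]
\end{theorem}

\begin{proof}
Let $h=1/(20m)$ and $D=\log(1/h)$. Comparing the products factor by factor gives
\begin{equation}\label{eq:round}
\begin{aligned}
  G_w(\lambda)&\le(\lambda/\lambda')^m\,G_w(\lambda')&&\text{for }0<\lambda'\le\lambda,\\
  G_w(\lambda)&\le(1-h)^{-m}\,G_w(h)&&\text{for }\lambda\le h.
\end{aligned}
\end{equation}
Put $n=\lceil2D/h\rceil+1$, $N=\lceil D/h\rceil+1$ and $\mathcal N=\{e^{-kh}:1\le k\le N\}$. When $y(w)>0$, call $\lfloor h^{-1}\log y(w)\rfloor$ the \emph{cell} of $w$. Define
\[
  f_j=\E_\pi\big[G_W(1)\,\1\{\text{cell of }W\equiv j\bmod n\}\big],\qquad
  g=\E_\pi\big[G_W(h)+G_W(e^{-h})\big].
\]
Then $\sum_j\E f_j\le1$ and $\E g=2$.

Fix $c$ and $\sigma$, and write $x=y(w)/c$ and $\lambda=\sigma(x)$. If $x<h$ then $\lambda\le h$, and if $x>1/h$ then $\lambda\ge e^{-h}$. By \eqref{eq:round}, these hypotheses together contribute at most $e^{2mh}g$.

The remaining hypotheses have $h\le x\le1/h$, so $\lambda\ge he^{-h}\ge\min\mathcal N$. They lie in at most $n$ consecutive cells, which have distinct residues modulo $n$. Both choices of $\log\sigma$ are $1$-Lipschitz in $\log x$. So each of these cells has a $\lambda'\in\mathcal N$ with $\lambda'\le\lambda\le e^{2h}\lambda'$ for all its remaining hypotheses. By \eqref{eq:round}, a cell with residue $j$ contributes at most $e^{2mh}T_{\lambda'}f_j$. Altogether,
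\[
  \E_\pi G_W\big(\sigma(y(W)/c)\big)\le e^{1/10}\Big(g+\sum_j\max_{\lambda\in\mathcal N}T_\lambda f_j\Big).
\]
The right side depends on neither $c$ nor $\sigma$. By Theorem~\ref{th:max}, with probability at least $1-\delta$ it is at most $\frac{20}{19}e^{1/10}(3+\log(20nN))/\delta$.

Since $D/h\ge59$, we have $nN\le2.2(D/h)^2$. Using also $\log D\le D/4+0.387$,
\[
  \tfrac{20}{19}e^{1/10}\big(3+\log(20nN)\big)\le1.164\,(6.785+2D+2\log D)\le3D+9\le\xi_m.\qedhere
\]
\end{proof}

Both main theorems use the following step. By concavity of $\log(c+\cdot)$ and the Donsker--Varadhan inequality, for every sample, posterior, $c>0$ and $p\in(0,1]$,
\begin{equation}\label{eq:dv}
  p\,\Lambda_\rho(c,y(\rho))\le\KL+\log\E_{W\sim\pi}\Big(\prod_{i=1}^m\frac{c+Y_i(W)}{c+y(W)}\Big)^p.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
The product in \eqref{eq:dv} equals $G_W\big(y(W)/(c+y(W))\big)$. Taking $p=1$, Theorem~\ref{th:uniform} gives $K_\rho(y(\rho))\le\KL+\log(\xi_m/\delta)$ for all $\rho$. By \eqref{eq:equiv}, this is (a). Part (b) is proved in Appendix~\ref{app:free}.
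\end{proof}

For online references, resampling one example changes the later reference losses, and the argument above does not apply. We use the method of mixtures \citep{robbins}, with the arcsine prior of \citet{co} for (a). Related single-hypothesis analyses are in \citet{oj} and \citet{ar}, and \citet{bals} gives a Bernstein-type PAC-Bayes bound with an iterated logarithm. Here we estimate the mixture after averaging over $\rho$, which keeps the coefficient of $\KL$ equal to one.

\begin{proof}[Proof of Theorem~\ref{th:online}]
Let $y_i(w)=\E[Y_i(w)\mid Z_{1:i-1}]$. The product $\prod_i(c+Y_i)/(c+y_i)$ has mean one, and $\prod_i(c+y_i)\le(c+y(w))^m$ by the AM--GM inequality. So the prior average in \eqref{eq:dv}, with $p=1$, has mean at most one.

Fix a probability measure $\nu$ on $(0,\infty)$, and apply Markov's inequality to the $\nu$-integral of that average. With probability at least $1-\delta$, for all $\rho$,
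\begin{equation}\label{eq:int}
  \int e^{\Lambda_\rho(c,y)}\,d\nu(c)\le\frac{e^{\KL}}{\delta},\qquad y:=\max\{y(\rho),\theta\}\in[\theta,2].
\end{equation}
Here we used that $\Lambda_\rho$ decreases in $y$. By \eqref{eq:equiv}, it remains to show that $K:=K_\rho(y)$ is at most $\KL+\log(\xi/\delta)$.

\emph{Part (a).}
Let $a=\sqrt{2\theta}$, and give $\nu$ the density $\sqrt a/(\pi\sqrt c\,(a+c))$. With $x=y/a$, the variable $\lambda=y/(c+y)$ has density
\[
  \frac{1}{\pi\sqrt{\lambda(1-\lambda)}}\cdot\frac{\sqrt x}{\lambda+x(1-\lambda)}\ \ge\ \frac{(\theta/2)^{1/4}}{\pi\sqrt{\lambda(1-\lambda)}}.
\]
In this variable, $\Lambda(\lambda)=m\Eh\log(1-\lambda+\lambda Y/y)$. Fix $\lambda_0\in(0,1)$ and put $q=\Eh[\lambda_0Y/((1-\lambda_0)y+\lambda_0Y)]$. Concavity of the logarithm gives
\[
  \Lambda(\lambda)-\Lambda(\lambda_0)\ge m\Big(q\log\frac{\lambda}{\lambda_0}+(1-q)\log\frac{1-\lambda}{1-\lambda_0}\Big)\ge-m\kl(q\|\lambda).
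\]
With $\chi(k)=\log\Gamma(k+\frac12)-k\log k$, the beta integral gives
\[
  \int_0^1\frac{e^{-m\kl(q\|\lambda)}}{\pi\sqrt{\lambda(1-\lambda)}}\,d\lambda=\frac{m^m}{\pi\,m!}\,e^{\chi(mq)+\chi(m-mq)}.
\]
Since $\chi''(k)=\sum_{j\ge0}(k+j+\frac12)^{-2}-1/k\le0$, this is smallest at $q\in\{0,1\}$. There it equals $4^{-m}\binom{2m}{m}\ge1/(2\sqrt m)$. Taking the supremum over $\lambda_0$ shows that the integral in \eqref{eq:int} is at least $e^K/\xi$.

\emph{Part (b).}
Write $\eta=1/c$, so that $\Lambda(\eta)=m(\Eh\log(1+\eta Y)-\log(1+\eta y))$. Give $\eta$ the density $1/(\zeta\eta)$ on $[1/(2m),12m/\theta]$. We claim that if $K>2$, the integral in \eqref{eq:int} is at least $e^K/(\zeta\sqrt K)$.

Suppose first that $K$ is attained at some $\eta_0\le8m/\theta$. As $K\le2m\eta_0$, we have $\eta_0\ge1/m$. Put $\tau=1/(1+\eta_0Y)$ and $\tau_0=1/(1+\eta_0y)$. Stationarity at $\eta_0$ says that $\Eh\tau=\tau_0$. For $|x|\le\frac12$, the function $F(\tau)=\log(1-x+x\tau)-x^2\log\tau$ is convex on $(0,1]$, because $1-x+x\tau\ge\tau$. Therefore
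\[
  \Lambda((1-x)\eta_0)-(1-x^2)K=m\big(\Eh F(\tau)-F(\tau_0)\big)\ge0.
\]
The integral is then at least
\[
  \frac{e^K}{\zeta}\int_{-1/2}^{1/2}\frac{e^{-Kx^2}}{1-x}\,dx\ge\frac{e^K}{\zeta}\int_{-1/2}^{1/2}e^{-Kx^2}dx\ge\frac{e^K}{\zeta\sqrt K}.
\]
Otherwise $K$ is the supremum over $\eta>8m/\theta$. For such $\eta$ and for $\eta'\in[m/\theta,8m/\theta]$, we have $\Lambda(\eta)-\Lambda(\eta')\le m\log(1+1/(\eta'y))\le1$. The integral is then at least $e^{K-1}\log(8)/\zeta\ge e^K/(\zeta\sqrt2)$. This proves the claim.

Put $R=\KL+\log(\zeta/\delta)$. If $K>2$, then $K-\frac12\log K\le R$. Hence $K\le2R$, and so $K\le R+\frac12\log(2R)$, as required. This also holds if $K\le2$, because $R\ge\log\log192>1.6$.
\end{proof}

\section{ASIDE: THE VECTOR INEQUALITY}

\citet{bg} derive \eqref{eq:bg} from the vector inequality
\[
  m\kl(\widehat{\bm u}\|\bm\mu)\le\KL+\log(2m/\delta),
\]
where $\bm\mu$ averages the conditional means of the terms of $\widehat{\bm u}$. The proof of their Theorem~4 treats these conditional means as deterministic. That is correct for a fixed reference. For online references they are random, and the vector inequality can fail. This is why we bound the excess risk directly.

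\begin{proposition}
There are $m$, $\delta$ and an online problem with one hypothesis for which $\Pr\big(m\kl(\widehat{\bm u}\|\bm\mu)>\log(2m/\delta)\big)>\delta$.
\end{proposition}

\begin{proof}
Let $Z_i$ consist of a fair bit, which is the loss, and an independent uniform variable. Let $\ell^\star$ copy or flip the bit. In this way the conditional probabilities of $X_i=+1$ and $X_i=-1$ can be any functions of the past with values in $[0,\frac12]$. They are zero unless specified below.

Fix $J$, and let $n=\sum_{k\le J}k^2$ and $m=2n$. Put $\gamma=\varepsilon^{n+1}$, where $\varepsilon\to0$. At step $j\le n$, if no $+1$ has yet occurred, give $+1$ the probability $a_j=\varepsilon^{n+1-j}$. If it occurs at step $j$, split the last $n$ steps into blocks of lengths $1,4,\dots,J^2$. Throughout block $k$, provided no earlier block contained a $-1$, give $-1$ the probability $s_{jk}/k^2$, where
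\[
  a_j\,(s_{jk}/k)^k\,e^{k+1}=\gamma.
\]
Then $s_{jk}$ has order $\varepsilon^{j/k}$. So $s_{jk}\to0$, $s_{j,k-1}=o(s_{jk})$ and $a_{j-1}=o(a_j)$.

Let $E_{jk}$ be the event that $+1$ occurs at step $j$, that block $k$ is the first to contain a $-1$, and that it contains exactly $k$ of them. These events are disjoint. Using $\binom{k^2}{k}\ge k^{2k}/(2\,k!)$ and $k!\le e\,k^{k+1/2}e^{-k}$,
\[
  \Pr(E_{jk})=(1+o(1))\,a_j\binom{k^2}{k}\Big(\frac{s_{jk}}{k^2}\Big)^k\ge(1+o(1))\frac{\gamma}{2e^2\sqrt k}.
\]
On $E_{jk}$ we have $m\mu_1\sim a_j$ and $m\mu_2\sim s_{jk}$, while the third coordinate contributes at least $-(k+1)$ to $m\kl$. Thus $e^{m\kl(\widehat{\bm u}\|\bm\mu)}\ge(1+o(1))/\gamma$.

Take $\delta=4m\gamma$. For small $\varepsilon$ the inequality fails on every $E_{jk}$. Their total probability is at least $(1+o(1))\,\delta\sqrt J/(16e^2)$, which exceeds $\delta$ if $J$ is large.
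\end{proof}

\section{NUMERICAL COMPARISON}

Table~\ref{tab} evaluates the explicit factors. We have $\xi_m<2m$ for $m\ge13$, and $\xi_m<2\sqrt m$ for $m\ge320$.

\begin{table}[h]
\centering
\begin{tabular}{llrrr}
\toprule
Bound & $\xi$ & $m=10^3$ & $m=10^4$ & $m=10^6$\\
\midrule
\citet{bg} & $2m$ & $2000$ & $20000$ & $2\cdot10^6$\\
\citet{ws} & $4\sqrt m$ & $126$ & $400$ & $4000$\\
\citet{maurer} & $2\sqrt m$ & $63$ & $200$ & $2000$\\
\citet{jang} & $\xi_{\mathrm{CB}}$ & $56$ & $177$ & $1772$\\
\midrule
Theorem~\ref{th:online}(a), online, $\theta=\frac12$ & $\sqrt{8m}$ & $89$ & $283$ & $2828$\\
Theorem~\ref{th:fixed}(a), fixed & $3\log m+18$ & $\mathbf{39}$ & $\mathbf{46}$ & $\mathbf{59}$\\
\bottomrule
\end{tabular}
\caption{The factor $\xi$, rounded. Of the earlier bounds listed, only the first is stated for online references.}
\label{tab}
\end{table}

\paragraph{Discussion.}
At $m=10^6$, Theorem~\ref{th:fixed}(a) saves about $10.4$ nats over \eqref{eq:bg} and $3.5$ nats over Maurer's bound. The saving is additive, so its relative effect on a certificate is small when $\KL$ is very large. For posteriors with tiny $\KL$ or almost no training errors, the factor of \citet{hg} can be numerically smaller than ours.

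\section{SUMMARY}

For a fixed reference, the term $\log(2m)$ in the excess risk bound and the term $\log(2\sqrt m)$ in the PAC-Bayes-kl bound can both be replaced by $\log\log m+O(1)$. Learning the reference online has a higher price, which Theorems~\ref{th:online} and~\ref{th:lower} determine up to an additive constant in the ranges stated.

We have not shown that Theorem~\ref{th:fixed} is optimal. Whether a constant $\xi$ suffices for fixed references, which is what remains of Langford's question, is still open.

\appendix

\section{ADDITIONAL PROOFS}

\subsection{PROOF OF THEOREM \ref{th:fixed}(b)}\label{app:free}

The idea is to raise $G_w$ to a power slightly below one. A coarser grid then suffices, and each hypothesis matters only in a range of temperatures whose width does not depend on $m$.

Fix an integer $t\ge2$ and let $p=e^{-1/t}$, so that $p\ge0.6$ and $1-p\ge3/(4t)$. The function $\log G_w$ is concave and vanishes at $0$. Hence
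\begin{equation}\label{eq:power}
  G_w(\lambda)^{p^3}\le\max\{1,G_w(\lambda')^p\}\qquad\text{for }p^2\lambda\le\lambda'\le\lambda.
\end{equation}

\emph{Step 1: a window for each hypothesis.}
Fix $w$. The function
\[
  \psi(\lambda)=-\log\E G_w(\lambda)^p=-m\log\E\big(1-\lambda+\lambda Y_1(w)/y(w)\big)^p
\]
is finite, non-negative, convex and zero at $0$. So $\psi_k:=\psi(p^k)$ satisfies $\psi_{k+1}\le p\psi_k$. Let $a$ be the first $k\ge0$ with $\psi_k\le t$, and put $a'=a+\lceil4t\log t\rceil$. Then $\psi_{a-1-j}\ge t+j$ for $0\le j<a$, and
\[
  \sum_{k<a}e^{-\psi_k}\le1,\qquad\sum_{k\ge a'}\psi_k\le\frac{t^{-3}}{1-p}\le\frac2{t^2}.
\]
The function $q(x)=1-p+px-x^p$ is non-negative, and $q'(x)\ge p(1-p)\ge1/(3t)$ for $x\ge4$. So $(x-4)_+\le3t\,q(x)$. Also $\E q(G_w(p^k))=1-e^{-\psi_k}\le\psi_k$. Therefore
\[
  g_w:=4+G_w(p)+\sum_{k<a}G_w(p^k)^p+\sum_{k\ge a'}\big(G_w(p^k)-4\big)_+
\]
has mean at most $9$.

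Suppose $\lambda\in(p^k,p^{k-1}]$ with $k\ge1$. By \eqref{eq:power}, $G_w(\lambda)^{p^3}\le g_w$ if $k=1$, $k<a$ or $k\ge a'$. The remaining $\lambda$ form a deterministic interval, possibly empty. On it $\lambda$ varies by a factor at most $2t^4$, and $1-\lambda\ge1/(2t)$. Under $\lambda=y(w)/(c+y(w))$ it corresponds to an interval of $c$ whose endpoints have ratio at most $Q:=4t^5$. Call this the \emph{window} of $w$. If $y(w)=0$ we take $g_w=1$ and an empty window.

\emph{Step 2: blocks of temperatures.}
For $l\in\mathbb Z$, call $w$ \emph{active} in the block $[Q^l,Q^{l+1})$ if its window meets that block. Each $w$ is active in at most two blocks. Fix a block and put $\kappa_w=y(w)/(Q^l+y(w))$. For $c$ in the block,
\[
  \frac{y(w)}{c+y(w)}=\kappa_wr,\qquad r=\frac1{\kappa_w+(1-\kappa_w)c/Q^l}\in[1/Q,1],
\]
and $\log r$ is $Q$-Lipschitz in $\kappa_w$.

Split the active hypotheses into $n=Qt$ classes by dividing the range $[0,1]$ of $\kappa_w$ equally. Let $\mathcal N=\{p^k:0\le k\le\lceil t\log Q\rceil\}$. For each $c$ and each class there is a $\lambda'\in\mathcal N$ with $p^2r\le\lambda'\le r$ throughout the class. Define
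\[
  f_{lj}=\E_\pi\big[G_W(\kappa_W)\,\1\{W\text{ is active in block }l\text{ and in class }j\}\big],\qquad
  S_l=\sum_j\max_{\lambda\in\mathcal N}T_\lambda f_{lj}.
\]
Use Step 1 for inactive hypotheses and \eqref{eq:power} for active ones. Since $g_w\ge1$,
\[
  \sup_{c>0}\ \E_\pi\,G_W\Big(\frac{y(W)}{c+y(W)}\Big)^{p^3}\le\E_\pi g_W+\sup_lS_l.
\]
We have $\sum_{l,j}\E f_{lj}\le2$ and $\log(20n|\mathcal N|)=O(\log t)$. Apply Theorem~\ref{th:max} to each $S_l$, sum over $l$, and apply Markov's inequality to $\E_\pi g_W$. With probability at least $1-\delta$ the right side is at most $C_1\log(t)/\delta$, for a universal $C_1$. By \eqref{eq:dv} with exponent $p^3$, all $\rho$ then satisfy
\begin{equation}\label{eq:t}
  K_\rho(y(\rho))\le e^{3/t}\Big(\KL+\log\frac{C_1\log t}{\delta}\Big).
\end{equation}

\emph{Step 3: choosing $t$.}
Apply \eqref{eq:t} for every $j\ge0$, with $t_j=2^{2^j}$ and failure probability $\delta/((j+1)(j+2))$. These probabilities sum to $\delta$. Given $\rho$, take the first $j$ with $t_j\ge B$. Then $t_j\le B^2$ and $j+2=O(\log\log B)$. The bracket in \eqref{eq:t} is $O(B)$, so the factor $e^{3/t_j}$ adds only $O(1)$. Thus
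\[
  K_\rho(y(\rho))\le\KL+\log\frac{C(\log B)(\log\log B)^2}{\delta},
\]
and \eqref{eq:equiv} completes the proof.\qed

\subsection{PROOF OF PROPOSITION \ref{prop:cb}}\label{app:cb}

By Fourier inversion and $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, every Poisson probability satisfies
\[
  \frac{e^{-x}x^k}{k!}\le\frac1{2\pi}\int_{-\pi}^\pi e^{-x(1-\cos u)}\,du\le\sqrt{\frac{\pi}{8x}}.
\]
The polynomial $P_w(s)=\prod_i(s+\eta Y_i(w))$ has non-negative coefficients. Applying the last bound with $x=ms$ to each monomial gives
\[
  \sqrt s\,e^{-ms}P_w(s)\le\sqrt{\pi m/8}\int_0^\infty e^{-mx}P_w(x)\,dx.
\]
With $r=x+\eta y(w)$ we have $P_w(x)=r^mG_w(\eta y(w)/r)$. Hence, for every $s>0$,
\[
  \sqrt s\,e^{m(1-s-\eta y(w))}P_w(s)\le\sqrt{\pi m/8}\int_0^\infty e^{m(1-r)}r^m\,G_w\big(\min\{1,\eta y(w)/r\}\big)\,dr.
\]
Set $s=s(w)$, average over the prior, and use Theorem~\ref{th:uniform} with $c=r/\eta$. Since $\int_0^\infty e^{m(1-r)}r^m\,dr=e^mm!/m^{m+1}\le e/\sqrt m$, the average is at most $e\sqrt{\pi/8}\,\xi_m/\delta\le2\xi_m/\delta$. The Donsker--Varadhan inequality, applied to the logarithm of the left side, gives the claim.\qed

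\subsection{PROOF OF THEOREM \ref{th:lower}}\label{app:lower}

An online reference can stop the excess loss at a favourable moment by copying the loss from then on. We first need a finite-sample estimate in the spirit of \citet{de}, which we prove by the classical change of measure to a mixture.

Let $\epsilon_i$ be independent uniform signs. Define $R_n(u)=\sum_{i\le n}\log(1+u\epsilon_i)$, and let $\tau$ be the first $n$ with $\max_{0\le u\le1/2}R_n(u)>t$. We claim that, for a universal $c_1>0$,
\begin{equation}\label{eq:cross}
  \Pr(\tau\le m)\ge c_1\min\{1,e^{-t}\sqrt t\,\log(m/t)\}.
\end{equation}

Let $\mathbb Q$ draw $u$ with density $1/(Lu)$ on $[4\sqrt{t/m},\frac12]$, and then independent signs of mean $u$. Here $L=\frac12\log\frac{m}{64t}\ge\frac18\log\frac mt$. By Chebyshev's inequality, the mean of the first $m$ signs exceeds $2\sqrt{t/m}$ with $\mathbb Q$-probability at least $\frac12$. In that case $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives $R_m(\sqrt{t/m})>t$. So $\mathbb Q(\tau\le m)\ge\frac12$.

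On $\{\tau\le m\}$ we now bound the likelihood ratio $M_\tau=\int e^{R_\tau(u)}\,du/(Lu)$. Let $u_*$ maximise $R_\tau$ on $[0,\frac12]$, with value $H\in(t,t+1]$. On this interval $-4\tau\le R_\tau''\le-4\tau/9$, which gives
\[
  R_\tau(u)\le H-\tfrac{2}{9}\tau(u-u_*)^2,\qquad H\le2\tau u_*^2,\qquad R_\tau'(0)\le4\tau u_*.
\]
When $u_*=\frac12$, the last two follow instead from $H\le\tau\log\frac32$ and $R_\tau'(0)\le\tau$. The first inequality at $u=0$, together with the second, gives $t/2\le\tau u_*^2\le9t$. Hence
\[
  R_\tau(xu_*)\le\min\big\{36tx,\ H-t(x-1)^2/9\big\}.
\]
Splitting the integral at $x=1/(36t)$ and $x=\frac12$,
\[
  M_\tau\le e+\frac{e^H}{L}\Big(e^{-t/36}\log(18t)+6\sqrt{\pi/t}\Big)\le e+\frac{C_2\,e^t}{L\sqrt t}
\]
for a universal $C_2$. Now \eqref{eq:cross} follows from $\Pr(\tau\le m)=\E_{\mathbb Q}[\1_{\tau\le m}/M_\tau]$.

\emph{One hypothesis.}
Let $Z_i=\epsilon_i$ and $\ell=(1-\epsilon_i)/2$. Set $\ell^\star=1-\ell$ for $i\le\tau$, and $\ell^\star=\ell$ afterwards. The event $\{i\le\tau\}$ depends only on $Z_{1:i-1}$, so $\err=0$. On $\{\tau\le m\}$ we have $\Lambda_\rho(c,1)=R_\tau(1/(1+c))$. Hence $K_\rho(1)>t$, which by \eqref{eq:equiv} means $\Psi(\rho,t/m)<0$.

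\emph{Many hypotheses.}
Let $Z_i=(\epsilon_i^1,\dots,\epsilon_i^N)$ consist of independent signs, and let $\ell(w,Z_i)=(1-\epsilon_i^w)/2$. Let $\tau$ now be the earliest of the $N$ crossing times, and $\hat w$ the first index attaining it. Set $\ell^\star=\frac12$ for $i\le\tau$, and $\ell^\star=\ell(\hat w,Z_i)$ afterwards. Again $\err\equiv0$.

On $\{\tau\le m\}$, the point mass at $\hat w$ has $\Lambda_\rho(c,1)=R_\tau(1/(2+2c))$, computed from the signs of $\hat w$. So $K_\rho(1)>t$. If $P$ is the probability in \eqref{eq:cross}, this event has probability $1-(1-P)^N\ge(1-e^{-1})\min\{1,NP\}$.\qed

\end{document}
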